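\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\Reg}{\mathfrak R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Value Convexity and Local Minimax Regret]{Value Convexity: The Boundary of Square-Root Local Minimax Regret in Zero-Sum Linear--Quadratic Games}
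\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider a controller that plays a zero-sum linear--quadratic game with unknown dynamics against an opponent who knows them. The system matrices are affine in a parameter near a known nominal value, at which the game has a regular stabilizing saddle point. The cost and the Gaussian noise law are known, and actions are chosen simultaneously and then observed. With one player, controller identifiability separates logarithmic from square-root regret. With two players, we show that the deciding property is convexity of the value along the parameter directions that equilibrium play leaves invisible. On neighborhoods of radius proportional to $T^{-1/4}$, minimax regret over horizon $T$ has order $\sqrt T$ if and only if this convexity fails. A strict form of it gives $O(\log T)$, and some borderline games have rate $T^{1/4}$ up to a logarithm. When the Hessian of the value is positive definite on the invisible subspace, we determine the exact coefficient of $\log T$ on fixed neighborhoods, in the limit of small radius. We also show that a controller that knows its own input matrix has logarithmic regret on small fixed neighborhoods, even when the opponent can make the equilibrium gain impossible to identify. The logarithmic bounds are attained by deterministic certainty-equivalent policies that use the opponent's deviations as a second error signal.
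\end{abstract}
\keywords{Adaptive control, controller identifiability, local minimax regret, value convexity, zero-sum linear--quadratic games.}
\maketitle

\section{Introduction}
A linear system under optimal feedback reveals only its closed-loop matrix, and that matrix need not determine the optimal gain \cite{polderman}. This conflict between identification and control governs regret in adaptive linear--quadratic regulation (LQR). Regret has order $\sqrt T$ when both system matrices are unknown \cite{simchowitz}, and is at most polylogarithmic when the input matrix is known \cite{cassel,jedra}. Ziemann and Sandberg \cite{ziemann} traced the square-root rate to parameter directions that change the gain while carrying no information. Liu \cite{liu} proved the converse for affine families on shrinking neighborhoods. The absence of such directions, called controller identifiability (CI), gives logarithmic regret. Later work treats singular input penalties \cite{vignola} and classifies the rates for partially observed systems on fixed parameter sets \cite{liu2}. All these results concern one player.

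Robust control adds a second player, who chooses an input to maximize the cost \cite{basar}. The benchmark is then the value of the game, and the worst opponent knows the true system. For linear--quadratic games with unknown dynamics, \cite{wang} bounds the regret of a scheme with added exploration, and \cite{chu} proves convergence of learning players to equilibrium. In finite games, sublinear regret against arbitrary opponents is attainable \cite{wei,odonoghue}, and polylogarithmic bounds are known for some matrix games \cite{maiti}. We know of no logarithmic bound against an arbitrary opponent in a linear--quadratic game with unknown dynamics, and of no criterion for one.

One might expect the criterion to be CI for the equilibrium gains. It is not. An opponent who keeps a direction invisible must act alike on all models along it, and so plays badly on most of them. What matters is whether concealment costs the opponent more than ignorance costs the learner. We show that the difference is measured by the second derivative of the value along that direction. Without an opponent this derivative is never positive, and convexity reduces to CI. The link between concealment and convexity goes back to Aumann and Maschler \cite{aumann}, and our lower bounds adapt their nonrevealing strategies.

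The paper makes three contributions, all for affine families near a regular nominal game with known Gaussian noise.

1) In the local experiment of \cite{liu}, regret has order $\sqrt T$ exactly when value convexity fails. Strict value convexity gives $O(\log T)$. Between them lies a phase with rate $T^{1/4}$, up to a logarithm, which cannot occur in this experiment with one player.

2) On small fixed neighborhoods, a convexity inequality for the value is sufficient for logarithmic regret, and its infinitesimal form is necessary. The inequality always holds when the learner knows its own input matrix.

3) When the Hessian of the value is positive definite on the invisible subspace, the local coefficient of $\log T$ is the sum of the positive eigenvalues of an explicit matrix pencil. If all eigenvalues are negative, regret is bounded, even if the equilibrium gains vary with the parameter.

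Section~\ref{sec:problem} sets up the game and Section~\ref{sec:main} states the results. Upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:examples} exhibits all four rates in one scalar game, and Section~\ref{sec:conclusion} lists what remains open.

\emph{Notation.} The norm $\norm\cdot$ is Euclidean for vectors and Frobenius for matrices. We write $\norm z_S^2\triangleq z^\top Sz$ for every symmetric $S$, so this quantity may be negative. Symmetric bilinear forms are identified with matrices, $D$ denotes differentiation in the parameter, and a star denotes the adjoint. Unmarked sums run over $0\le t<T$. Positive constants $c,C$ may change from line to line and never depend on the horizon or the strategies. We use Finsler's lemma: if a form $\mathcal A$ is positive definite on the kernel of a form $\mathcal A'\succeq0$, then $\mathcal A+\kappa\mathcal A'\succ0$ for large $\kappa$.

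\section{Problem Formulation}\label{sec:problem}
\subsection{System model and equilibrium control}
The learner chooses $u_t\in\R^{n_u}$ and the opponent chooses $v_t\in\R^{n_v}$, where $n_v=0$ is allowed. With the joint action $a_t=(u_t,v_t)$ and a fixed initial state $x_0$,
\[
x_{t+1}=A_\theta x_t+B_\theta a_t+w_{t+1},\qquad B_\theta=[B^u_\theta\ \ B^v_\theta].
\]
The matrices are $A_\theta=A_0+A[\theta-\theta_0]$ and $B_\theta=B_0+B[\theta-\theta_0]$. The nominal parameter $\theta_0$, the matrices $A_0,B_0$ and the linear maps $A[\cdot],B[\cdot]$ are known. The learner minimizes, and the opponent maximizes, the known stage cost
\[
c(x,a)=x^\top Qx+a^\top Ra,\qquad R=\diag(R^u,-R^v),
\]
with $Q,R$ symmetric. Superscripts $u,v$ denote blocks, and a subscript $0$ on a system quantity denotes evaluation at $\theta_0$. The Riccati equation of the game is
\begin{equation}\label{eq:riccati}
\begin{gathered}
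P_\theta=Q+K_\theta^\top RK_\theta+F_\theta^\top P_\theta F_\theta,\qquad F_\theta=A_\theta-B_\theta K_\theta,\\
K_\theta=S_\theta^{-1}B_\theta^\top P_\theta A_\theta,\qquad S_\theta=R+B_\theta^\top P_\theta B_\theta .
\end{gathered}
\end{equation}

\begin{assumption}\label{ass:noise}
The disturbances are independent $N(0,W)$ vectors, with $W\succ0$ known.
\end{assumption}

\begin{assumption}\label{ass:game}
At $\theta_0$, equation \eqref{eq:riccati} has a symmetric solution with $F_0$ Schur stable, $S_0^{uu}\succ0$ and $S_0^{vv}\prec0$.
\end{assumption}

Both assumptions are in force throughout. Let $\Theta(r)$ be the closed ball of radius $r$ about $\theta_0$. For a small $r_0\le1$, the stabilizing solution extends smoothly to a neighborhood of $\Theta(r_0)$ (Appendix~\ref{app:riccati}). There $S_\theta^{uu}\succeq4s_0I$ and $S_\theta^{vv}\preceq-4s_0I$ for some $s_0\in(0,1)$. All radii below are at most $r_0$, which we decrease when needed. The value per step is $J_\theta\triangleq\tr(P_\theta W)$. Completing the square gives
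\begin{equation}\label{eq:bellman}
c(x,a)+\norm{A_\theta x+B_\theta a}_{P_\theta}^2-\norm x_{P_\theta}^2=\norm{a+K_\theta x}_{S_\theta}^2 .
\end{equation}

\subsection{Regret and local minimax formulation}
At time $t$ both players know the history $(x_0,a_0,\dots,a_{t-1},x_t)$. They draw their actions from stochastic kernels, independently given the history, and $w_{t+1}$ is independent of all that precedes it. To make expectations finite, we require the conditional second moment of each action to grow at most quadratically in the history. The growth constant may depend on the strategy and on $T$.

As in \cite{ziemann}, we include the terminal cost $\norm{x_T}_{P_\theta}^2$. For a learner's policy $\pi$ and an opponent's strategy $\sigma$, regret is
\begin{equation}\label{eq:regret}
\begin{aligned}
R_T^{\pi,\sigma}(\theta)&\triangleq\E\Big[\sum c(x_t,a_t)+\norm{x_T}^2_{P_\theta}\Big]-\norm{x_0}^2_{P_\theta}-TJ_\theta\\
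&=\E\sum\norm{a_t+K_\theta x_t}_{S_\theta}^2 ,
\end{aligned}
\end{equation}
where the equality follows from \eqref{eq:bellman}. The feedback $u=-K^u_\theta x$ makes it nonpositive and $v=-K_\theta^vx$ makes it nonnegative. The benchmark is therefore the value of the game with known dynamics. Define
\[
\cR_T(r)\triangleq\inf_\pi\sup_{\theta\in\Theta(r)}\sup_\sigma R_T^{\pi,\sigma}(\theta)\ge0,
\qquad \Reg_T\triangleq\cR_T(\varepsilon T^{-1/4}),
\]
with $\varepsilon>0$ fixed. The opponent's strategy may depend on both $\theta$ and $\pi$.

\subsection{Value convexity and Fisher information}
Following \cite{liu}, put $\cZ_\theta h\triangleq A[h]-B[h]K_\theta$, and call $\cN\triangleq\ker\cZ_0$ the invisible subspace. CI is the condition that $DK_0$ vanishes on $\cN$. With $\Sigma_0=F_0\Sigma_0F_0^\top+W$, define three symmetric forms by
\begin{align*}
\cI(h,h)&\triangleq\tr\big[(\cZ_0h)^\top W^{-1}(\cZ_0h)\Sigma_0\big],\\
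\cG(h,h)&\triangleq\tr\big[DK_0[h]^\top S_0DK_0[h]\Sigma_0\big],\qquad \cH\triangleq D^2J_0 .
\end{align*}
The form $\cI$ is the Fisher information per step under the fixed feedback $K_0$, and its kernel is $\cN$. The form $\cG$ is the second-order excess cost when both players act on a model that is wrong by $h$. It is in general indefinite.

\begin{definition}
Value convexity (VC) holds at $\theta_0$ if $\cH(\nu,\nu)\ge0$ for all $\nu\in\cN$. It is \emph{strict} if, in addition, $\cH(\nu,\nu)>0$ whenever $\nu\in\cN$ and $DK_0[\nu]\ne0$.
\end{definition}

\begin{lemma}\label{lem:riccati}
On $\Theta(r_0)$, we have $\norm{DP_\theta[h]}+|DJ_\theta[h]|\le C\norm{\cZ_\theta h}$ and
\begin{equation}\label{eq:DK}
S_\theta DK_\theta[h]=B[h]^\top P_\theta F_\theta+B_\theta^\top\big(DP_\theta[h]F_\theta+P_\theta\cZ_\theta h\big).
\end{equation}
Moreover, $\cH(\nu,h)=-2\cG(\nu,h)$ for every $\nu\in\cN$ and every $h$.
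\end{lemma}

Appendix~\ref{app:riccati} contains the proof. If $n_v=0$, then $S_0\succ0$, so VC, strict VC and CI coincide.

\section{Main Results}\label{sec:main}
\subsection{Local minimax classification}
\begin{theorem}\label{thm:phase}
Under Assumptions~\ref{ass:noise} and~\ref{ass:game}, the following hold for all sufficiently large $T$.
\begin{enumerate}
\item If VC fails, then $c\sqrt T\le\Reg_T\le C\sqrt T$.
\item If VC holds, then $\Reg_T\le CT^{1/4}\log T$. If also some $\nu\in\cN$ has $\cH(\nu,\nu)=0$ and $\cH(\nu,\cdot)\ne0$, then $\Reg_T\ge cT^{1/4}$.
\item If strict VC holds, then $\Reg_T\le C\log T$. If also $\cG(h,h)>0$ for some $h$, then $\Reg_T\ge c\log T$.
\end{enumerate}
\end{theorem}

For $n_v=0$, parts 1 and 3 are the square-root and logarithmic cases of \cite[Theorem~1]{liu}, here with Gaussian noise and a terminal cost. The proofs of all three theorems of this section are completed in Section~\ref{sec:completion}.

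\subsection{Fixed neighborhoods}
For $\kappa\ge1$ and a matrix $N\succeq0$, consider the inequality
\begin{equation}\label{eq:secant}
J_\theta\ge J_{\theta'}+DJ_{\theta'}[\theta-\theta']-\kappa\norm{\cZ_{\theta'}(\theta-\theta')}^2-\norm{\theta-\theta'}_N^2 .
\end{equation}
With $N=0$, it says that the value lies above its tangent planes, up to an error that is visible in closed loop.

\begin{theorem}\label{thm:fixed}
Under Assumptions~\ref{ass:noise} and~\ref{ass:game}, every sufficiently small fixed $r>0$ has the following properties.
\begin{enumerate}
\item $\cR_T(r)=O(\sqrt T)$.
\item If \eqref{eq:secant} holds with $N=0$ and some $\kappa$ for all $\theta,\theta'$ near $\theta_0$, then $\cR_T(r)=O(\log T)$.
\item Let $r'<r$. If no $\kappa$ satisfies $D^2J_\theta[h,h]\ge-\kappa\norm{\cZ_\theta h}^2$ for all $\theta\in\Theta(r')$ and all $h$, then $\cR_T(r)\ge T^{c}$ for some $c>0$ and all large $T$.
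\end{enumerate}
\end{theorem}

The next proposition derives \eqref{eq:secant} from conditions at the nominal point.

\begin{proposition}\label{prop:secant}
There is $C\ge1$ such that, for all small $r$, inequality \eqref{eq:secant} holds on $\Theta(r)$ with each of the following choices.
\begin{enumerate}
\item $\kappa=C$ and $\norm h_N^2=C\norm{B^u[h]}^2$, with no further hypothesis.
\item Any $\kappa\ge1$ and $N=C(r+1/\kappa)I$, under VC.
\item $\kappa=C$ and $N=Cr^2I$, under strict VC.
\item $\kappa=C$ and $N=0$, if $\cH$ is positive definite on $\cN$.
\end{enumerate}
\end{proposition}

\subsection{The exact logarithmic constant}
Suppose that $\cH$ is positive definite on $\cN$, which includes the case $\cN=\{0\}$. By Lemma~\ref{lem:riccati} and Finsler's lemma, $\kappa\cI-\cG\succ0$ for large $\kappa$. Hence there is a basis $(h_i)$ that is orthogonal for both $\cI$ and $\cG$, with $\cI(h_i,h_i)\in\{0,1\}$. Put
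\[
\gamma_i\triangleq\cG(h_i,h_i),\qquad c_\star\triangleq\sum_i\max\{\gamma_i,0\}.
\]
We have $\gamma_i<0$ whenever $\cI(h_i,h_i)=0$. Thus $c_\star$ is the sum of the positive roots of $\det(\cG-\gamma\cI)=0$, counted with multiplicity.

\begin{theorem}\label{thm:constant}
Under Assumptions~\ref{ass:noise} and~\ref{ass:game}, suppose that $\cH$ is positive definite on $\cN$. Then
\[
\lim_{r\downarrow0}\liminf_{T\to\infty}\frac{\cR_T(r)}{\log T}=\lim_{r\downarrow0}\limsup_{T\to\infty}\frac{\cR_T(r)}{\log T}=c_\star .
\]
For each $\bar c>c_\star$ there are $r,\alpha,C>0$ and a deterministic policy $\pi$, independent of $T$, whose estimates $\hat\theta_t$ satisfy
\begin{equation}\label{eq:sharp}
R_T^{\pi,\sigma}(\theta)+\alpha\,\E\sum\norm{\hat\theta_t-\theta}^2\le\bar c\log T+C
\end{equation}
for all $\theta\in\Theta(r)$, $\sigma$ and $T$. If $\cG\prec0$, this holds with $\bar c=0$.
\end{theorem}

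By \eqref{eq:sharp}, an opponent can keep the estimate away from $\theta$ only by conceding a proportional amount relative to the value.

\begin{corollary}\label{cor:cases}
For every sufficiently small fixed $r>0$, the following hold.
\begin{enumerate}
\item If $B^u$ is known, or if $J$ is convex near $\theta_0$, then $\cR_T(r)=O(\log T)$.
\item If $\theta=(A,B^v)$ and $P_0F_0$ is invertible, then Theorem~\ref{thm:constant} applies. Its constant equals that of the one-player problem obtained by substituting $v=-K_0^vx$ and leaving only the state matrix unknown.
\item If $\theta=(A,B^u)$ or $\theta=(A,B^u,B^v)$, and $P_0F_0\ne0$, then $\cR_T(r)$ has order $\sqrt T$.
\end{enumerate}
\end{corollary}

Proposition~\ref{prop:secant} and Corollary~\ref{cor:cases} are proved in Appendix~\ref{app:riccati}.

\begin{remark}
Let $\theta=(A,B^v)$. Against the opponent $v=-K_0^vx$, the models $\theta_0+\nu$ with $\nu\in\cN$ generate the same law under \emph{every} policy of the learner. If $P_0F_0\neq0$ and $S_0^{uv}\ne0$, then \eqref{eq:DK} shows that the learner's own equilibrium gain varies among these models. No amount of exploration identifies it, and yet regret is at most logarithmic.
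\end{remark}

\section{Certainty Equivalence and Regret Upper Bounds}\label{sec:upper}
\subsection{Estimates and deviations}\label{sec:common}
The notation of this subsection also serves the lower bounds. Fix any two strategies and a parameter $\theta\in\Theta(r)$, possibly drawn from a prior. Let $\hat\theta_t\in\Theta(r)$ be any function of the history at time $t$, for $0\le t\le T$. A hat denotes evaluation at $\hat\theta_t$, as in $\hat K_t$. Let $\cF_t$ be generated by $\theta$, the history and $a_t$. Put
\begin{gather*}
\delta_t\triangleq\theta-\hat\theta_t,\qquad d_t\triangleq\hat\theta_{t+1}-\hat\theta_t,\qquad e_t\triangleq a_t+\hat K_tx_t,\qquad\Phi\triangleq\E\sum\norm{e_t}^2,\\
p_t\triangleq A[\delta_t]x_t+B[\delta_t]a_t=(\hat\cZ_t\delta_t)x_t+B[\delta_t]e_t .
\end{gather*}
The innovation is $\iota_t\triangleq x_{t+1}-\hat A_tx_t-\hat B_ta_t=p_t+w_{t+1}$. The deviations $e_t$ may have only two moments, so we separate their effect on the state from that of the noise. Let $y_0=0$, $y_{t+1}=F_0y_t+w_{t+1}$, and
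\[
\omega_t\triangleq1+\sum_{j=0}^t\rho^{t-j}\norm{w_{j+1}}^2,\qquad
\chi_t\triangleq\rho^t\norm{x_0}^2+\sum_{j=0}^t\rho^{t-j}\norm{e_j}^2 .
\]

\begin{lemma}\label{lem:state}
For a suitable $\rho\in(0,1)$ and constants independent of $r$ and $x_0$,
\begin{gather*}
\norm{x_t}^2+\norm{x_{t+1}}^2\le C(\omega_t+\chi_t),\qquad\norm{x_t-y_t}^2\le C(r^2\omega_t+\chi_t),\\
\E\sum\chi_t\le C(\norm{x_0}^2+\Phi),\qquad\E\exp(c\omega_t)\le C .
\end{gather*}
Moreover, up to an error of at most $Cr(1+\norm{x_0}^2+\Phi)$, the expected regret equals
\begin{equation}\label{eq:decomp}
\begin{aligned}
\E\sum\Big\{&\norm{e_t}^2_{\hat S_t}+2(\hat F_tx_t+\hat B_te_t)^\top\hat P_tp_t+\norm{p_t}^2_{\hat P_t}+\hat J_t-J_\theta\Big\}\\
&+\E\sum\norm{x_{t+1}}^2_{\hat P_{t+1}-\hat P_t}.
\end{aligned}
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:average}
Let $H$ be a homogeneous quadratic map from parameters to square matrices, with $\norm{H(h)}\le L\norm h^2$, and let $\alpha\in(0,1)$. There are $r_1,C>0$, depending on $L$ and $\alpha$, such that for $r\le r_1$,
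\begin{multline*}
\Big|\E\sum\big(x_t^\top H(\delta_t)x_t-\tr[H(\delta_t)\Sigma_0]\big)\Big|\\
\le\alpha\Big(1+\Phi+\E\sum\norm{\delta_t}^2\Big)+C\,\E\sum\omega_t^2\norm{d_t}^2 .
\end{multline*}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:state}.

\subsection{Certainty equivalence corrected by the opponent}
Our policies are built on Algorithm~\ref{alg}. Under it, $e_t$ has zero $u$-block and records how the opponent departed from the equilibrium of the estimated game. The vector $g_t$ will combine this signal with the innovation. It moves the estimate toward the models in which the departure was profitable.

\begin{algorithm}[h]
\caption{Certainty equivalence corrected by the opponent}\label{alg}
\begin{algorithmic}[1]
\Require $r$, an initial estimate $\hat\theta_0\in\Theta(r)$, rules for $g_t$ and $V_t\succ0$
\For{$t=0,1,\dots$}
\State apply $u_t=-\hat K^u_tx_t$ and observe $v_t$ and $x_{t+1}$
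\State let $\hat\theta_{t+1}$ maximize $2\ip{g_t}{\theta'-\hat\theta_t}-\norm{\theta'-\hat\theta_t}^2_{V_t}$ over $\theta'\in\Theta(r)$
\EndFor
\end{algorithmic}
\end{algorithm}

Optimality gives $\ip{g_t-V_td_t}{\delta_{t+1}}\le0$, that is,
$2\ip{g_t}{\delta_{t+1}}\le\norm{\delta_t}^2_{V_t}-\norm{\delta_{t+1}}^2_{V_t}-\norm{d_t}^2_{V_t}$.
Summing, for any symmetric $V_{-1}$,
\begin{equation}\label{eq:prox}
\sum2\ip{g_t}{\delta_t}\le\norm{\delta_0}^2_{V_{-1}}+\sum\norm{\delta_t}^2_{V_t-V_{t-1}}+\sum\big(2\ip{g_t}{d_t}-\norm{d_t}^2_{V_t}\big).
\end{equation}

The first choice of $g_t,V_t$ borrows the growing metric of the online Newton step \cite{hazan}, and a bias by the value as in \cite{campi}. With $\lambda=C_1\kappa$ and $\ell=C_2\log T$, set
\begin{equation}\label{eq:rule1}
\begin{gathered}
\ip{g_t}h=x_t^\top\hat F_t^\top\hat P_t\big((\hat\cZ_th)x_t+B[h]e_t\big)-\tfrac12DJ_{\hat\theta_t}[h]+\lambda\iota_t^\top(\hat\cZ_th)x_t,\\
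V_t=\kappa U_t+(T-1-t)N,\qquad U_t=\ell I+\sum_{j=0}^t\hat\cZ_j^*\hat\cZ_j\qquad(t\ge-1).
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:master}
There are $c_0,C_1,C_2,C>0$, independent of $r,\kappa,N,x_0$, with the following property. If \eqref{eq:secant} holds on $\Theta(r)$ and $\kappa r\le c_0$, then Algorithm~\ref{alg} with \eqref{eq:rule1} satisfies
\[
R_T^{\pi,\sigma}(\theta)\le C\kappa\log T+C\kappa r\norm{x_0}^2+T\norm{\theta-\hat\theta_0}_N^2
\]
for all $\theta\in\Theta(r)$, all $\sigma$ and all $T\ge2$.
\end{proposition}

\begin{proof}
Write $Z_t=\hat\cZ_t\delta_t$, and take $C_1\ge1$. Since $p_t=Z_tx_t+B[\delta_t]e_t$, Young's inequality gives
\begin{align*}
2e_t^\top\hat B_t^\top\hat P_tp_t+\norm{p_t}^2_{\hat P_t}&\le(s_0+Cr)\norm{e_t}^2+C_3\norm{Z_tx_t}^2,\\
2p_t^\top Z_tx_t&\ge\norm{Z_tx_t}^2-Cr^2\norm{e_t}^2 ,
\end{align*}
with $C_3$ independent of $C_1$. We also have $\norm{e_t}^2_{\hat S_t}\le-4s_0\norm{e_t}^2$ and
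\[
2\E[\ip{g_t}{\delta_t}\mid\cF_t]=2x_t^\top\hat F_t^\top\hat P_tp_t-DJ_{\hat\theta_t}[\delta_t]+2\lambda p_t^\top Z_tx_t .
\]
By \eqref{eq:secant}, the expression in braces in \eqref{eq:decomp} is therefore at most
\begin{multline}\label{eq:step}
2\E[\ip{g_t}{\delta_t}\mid\cF_t]+\kappa\norm{Z_t}^2+\norm{\delta_t}_N^2\\-(\lambda-C_3)\norm{Z_tx_t}^2-(3s_0-C\lambda r)\norm{e_t}^2 .
\end{multline}
In \eqref{eq:prox} we have $\norm{\delta_t}^2_{V_t-V_{t-1}}=\kappa\norm{Z_t}^2-\norm{\delta_t}_N^2$. After summation the terms $\norm{\delta_t}_N^2$ cancel, and $2\kappa\sum\norm{Z_t}^2$ remains.

Fresh noise controls this remainder. Indeed, $\E\norm{Z_tx_{t+1}}^2\ge\lambda_{\min}(W)\E\norm{Z_t}^2$ and $\norm{Z_{t+1}-Z_t}\le C\norm{d_t}$, so
\[
\E\sum\norm{Z_t}^2\le C+\frac2{\lambda_{\min}(W)}\E\sum\norm{Z_tx_t}^2+C\,\E\sum(\omega_t+\chi_t)\norm{d_t}^2 .
\]
Fix $C_1\ge C_3+4/\lambda_{\min}(W)$. The terms $\norm{Z_tx_t}^2$ then have a nonpositive total coefficient.

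Lemma~\ref{lem:riccati} gives $\norm{\hat P_{t+1}-\hat P_t}\le C(\norm{\hat\cZ_td_t}+\norm{d_t}^2)$. Using Lemma~\ref{lem:state}, and Young's inequality on the term of $g_t$ containing $B[h]e_t$, we get
\[
2\ip{g_t}{d_t}+\norm{x_{t+1}}^2_{\hat P_{t+1}-\hat P_t}\le s_0\norm{e_t}^2+C\kappa(\omega_t+\chi_t)\big(\norm{\hat\cZ_td_t}+\norm{d_t}^2\big).
\]
Since $\norm{d_t}\le2r$, all terms containing $\chi_t$ contribute at most $C\kappa r(\norm{x_0}^2+\Phi)$. The total coefficient of $\Phi$ is thus at most $-2s_0+C\kappa r$, which is negative for small $c_0$. We have shown
\begin{equation}\label{eq:almost}
R_T^{\pi,\sigma}(\theta)\le T\norm{\delta_0}_N^2+C\kappa(1+\ell r^2+r\norm{x_0}^2)+\kappa\Xi,
\end{equation}
where $\Xi=\E\sum\big(C\omega_t\norm{\hat\cZ_td_t}+C\omega_t\norm{d_t}^2-\norm{d_t}^2_{U_t}\big)$ and the constants do not depend on $C_2$.

Let $q_t=\tr(U_t^{-1}\hat\cZ_t^*\hat\cZ_t)$. Then $\norm{\hat\cZ_td_t}^2\le q_t\norm{d_t}^2_{U_t}$, so
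\[
\Xi\le C\,\E\sum\omega_t^2q_t+\E\sum(C\omega_t-\ell/2)\norm{d_t}^2 .
\]
Also $q_t\le\log\det U_t-\log\det U_{t-1}$, so $\sum q_t\le C\log T$ when $\ell\ge1$. For $j\le t$, the inequalities $U_t\succeq U_j\succeq\ell I$ and Lipschitz continuity of $\cZ_\theta$ give
\[
q_t\le2q_j+C\ell^{-1}(t-j)\sum_{i=j}^{t-1}\norm{d_i}^2 .
\]
Moreover, $\omega_t^2\le C\sum_{j\le t}\rho^{t-j}(1+\norm{w_{j+1}}^4)$, and $q_j$ is independent of $w_{j+1}$. With $\Omega=\max_{t<T}\omega_t$, it follows that
\[
\Xi\le C\log T+\E\Big[\big(C\Omega^2/\ell+C\Omega-\ell/2\big)\sum\norm{d_t}^2\Big].
\]
The factor in parentheses is negative when $\Omega\le c\ell$. On the complement we use $\sum\norm{d_t}^2\le4T$ and $\E[\Omega^2;\Omega>c\ell]\le CT\exp(-c'\ell)$. For large $C_2$ this gives $\Xi\le C\log T$, and \eqref{eq:almost} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}, part 1]
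It suffices to treat the unstructured family $\theta=(A,B)$, since it contains every other family. For the first $n=\lceil\sqrt T\rceil$ steps play $u_t=-K_0^ux_t+\xi_t$, with independent standard Gaussian $\xi_t$. Put $f_t=v_t+K_0^vx_t$ and $\Phi_1=\E\sum_{t<n}\norm{f_t}^2$. Lemma~\ref{lem:state} with $\hat\theta_t=\theta_0$ gives $\E\sum_{t\le n}\norm{x_t}^2\le C(n+\Phi_1)$. By \eqref{eq:regret}, these steps contribute at most $Cn-s_0\Phi_1$ to the regret when $r$ is small.

Estimate $B^u_\theta$ by
\[
\tilde B^u=B_0^u+\frac1n\sum_{t<n}(x_{t+1}-A_0x_t-B_0a_t)\xi_t^\top .
\]
Each residual equals $(B^u_\theta-B_0^u)\xi_t$ plus a vector of norm at most $\norm{w_{t+1}}+Cr(\norm{x_t}+\norm{f_t})$. That vector is independent of $\xi_t$, because moves are simultaneous. Orthogonality of martingale differences gives $\E\norm{\tilde B^u-B^u_\theta}^2\le Cn^{-2}(n+r^2\Phi_1)$.

Project $(A_0,\tilde B^u,B_0^v)$ onto $\Theta(r)$, which does not increase this error, and start Algorithm~\ref{alg} there. Apply Proposition~\ref{prop:master} and Proposition~\ref{prop:secant}(1) conditionally on the history at time $n$. The remaining steps contribute at most $C\log T+Cr(n+\Phi_1)+C(n+r^2\Phi_1)$. For small $r$ the total is $O(\sqrt T)$.
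\end{proof}

\subsection{Attaining the exact constant}
\begin{proof}[Proof of \eqref{eq:sharp}]
Fix $\eta\in(0,1/4)$. Constants may depend on $\eta$, and $r$ is chosen last. Let the linear map $\Gamma$ and the form $M\succ0$ be diagonal in the basis $(h_i)$, with entries
\[
(\Gamma_i,M_i)=\begin{cases}(\gamma_i+\eta,\ \gamma_i+\eta),&\gamma_i\ge0,\\(0,\ |\gamma_i|/2),&\gamma_i<0.\end{cases}
\]
Then, for some $\alpha\in(0,s_0]$,
\begin{equation}\label{eq:margin}
\cG(h,h)+\norm h_M^2-2\cI(h,\Gamma h)\le-3\alpha\norm h^2 .
\end{equation}
Run Algorithm~\ref{alg} from $\theta_0$, with $V_t=(t+1)M$ and
\[
\ip{g_t}h=e_t^\top S_0DK_0[h]x_t+\iota_t^\top W^{-1}(\cZ_0\Gamma h)x_t .
\]
Since $K_\theta-\hat K_t=DK_0[\delta_t]+O(r\norm{\delta_t})$,
\begin{equation}\label{eq:expand}
\begin{aligned}
\norm{a_t+K_\theta x_t}^2_{S_\theta}={}&\norm{e_t}^2_{S_\theta}+2e_t^\top S_0DK_0[\delta_t]x_t+\norm{DK_0[\delta_t]x_t}^2_{S_0}\\
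&+O(r)\big(\norm{e_t}^2+\norm{\delta_t}^2\norm{x_t}^2\big).
\end{aligned}
\end{equation}
Also $\E[\iota_t\mid\cF_t]=(\cZ_0\delta_t)x_t+O(r)(\norm{\delta_t}\norm{x_t}+\norm{e_t})$. Hence \eqref{eq:expand} is at most
$2\E[\ip{g_t}{\delta_t}\mid\cF_t]+x_t^\top H(\delta_t)x_t-3s_0\norm{e_t}^2$, where
\[
H(h)=DK_0[h]^\top S_0DK_0[h]-2(\cZ_0h)^\top W^{-1}(\cZ_0\Gamma h)+Cr\norm h^2I .
\]
By \eqref{eq:margin}, $\tr[H(h)\Sigma_0]\le-\norm h_M^2-2\alpha\norm h^2$ for small $r$. Lemma~\ref{lem:average} and \eqref{eq:prox}, with $V_{-1}=0$, bound the left side of \eqref{eq:sharp} by
\begin{equation}\label{eq:sharp2}
1-2s_0\Phi+\E\sum\big(2\ip{g_t}{d_t}+C\omega_t^2\norm{d_t}^2-(t+1)\norm{d_t}_M^2\big).
\end{equation}

Define $g_t^\circ$ by $\ip{g^\circ_t}h=w_{t+1}^\top W^{-1}(\cZ_0\Gamma h)y_t$. Since $\E y_ty_t^\top\preceq\Sigma_0$, we have
$\E\norm{g_t^\circ}^2_{M^{-1}}\le\sum_i\Gamma_i^2/M_i=\sum_i\Gamma_i$.
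By Lemma~\ref{lem:state},
$\norm{g_t-g_t^\circ}\le C(\norm\Gamma r\omega_t+\sqrt{\omega_t\chi_t}+\chi_t)$. Thus, for every $\beta>0$,
\[
2\ip{g_t-g_t^\circ}{d_t}\le C\norm\Gamma r\omega_t\norm{d_t}+(\beta+Cr)\chi_t+C\beta^{-1}\omega_t\norm{d_t}^2 .
\]
For small $\beta$ and $r$, the terms in $\chi_t$ contribute at most $s_0\Phi+C$. Split $(t+1)\norm{d_t}^2_M$ in the proportions $1-2\eta,\eta,\eta$, and set the three parts against $2\ip{g_t^\circ}{d_t}$, $C\norm\Gamma r\omega_t\norm{d_t}$ and $C\omega_t^2\norm{d_t}^2$. This bounds \eqref{eq:sharp2} by
\[
C+\Big(\frac{\sum_i\Gamma_i}{1-2\eta}+C\norm\Gamma^2r^2\Big)\sum\frac1{t+1}+4r^2\sum\E\big(C\omega_t^2-c(t+1)\big)_+ .
\]
The last sum is bounded uniformly in $T$, by the exponential moment of $\omega_t$. As $\eta\downarrow0$, we have $\sum_i\Gamma_i\to c_\star$. Choosing $\eta$ and then $r$ small proves \eqref{eq:sharp}. If $\cG\prec0$, then $\Gamma=0$ and the harmonic term vanishes.
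\end{proof}

\section{Regret Lower Bounds}\label{sec:lower}
Both lower bounds use the same opponent. Given a prior on $\Theta(r)$, let $\hat\theta_t$ be its mean after reweighting by
$\exp(-\frac12\sum_{j<t}\norm{x_{j+1}-A_\theta x_j-B_\theta a_j}^2_{W^{-1}})$.
The opponent plays $v_t=-\hat K_t^vx_t$. Neither player's kernel depends on $\theta$, so $\hat\theta_t$ is the posterior mean. It is a martingale, and $\delta_t$ has mean zero given the history and $a_t$. Now $e_t$ has zero $v$-block, so $\norm{e_t}^2_{S_{\theta'}}\ge4s_0\norm{e_t}^2$ for all $\theta'\in\Theta(r)$. It suffices to bound from below the prior average $\cB$ of the regret of an arbitrary policy.

\subsection{Segments on which the value is concave}
\begin{proposition}\label{prop:twopoint}
There are $c_1,C>0$ with the following property. Let $\bar\theta\pm h\in\Theta(r)$ and $b>0$. Suppose that every point $\theta'$ of the segment joining $\bar\theta\pm h$ satisfies
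\[
D^2J_{\theta'}[h,h]\le-2b,\qquad T\norm{\cZ_{\theta'}h}^2\le c_1 .
\]
Then $\cR_T(r)\ge c_1\min\{bT,\norm h^{-2}\}-C$.
\end{proposition}

\begin{proof}
Let $\theta=\bar\theta+sh$ with $s$ uniform on $\{-1,1\}$, and write $\hat\theta_t=\bar\theta+m_th$. Let $\zeta\le C\norm h$ be the maximum of $\norm{\cZ_{\theta'}h}$ on the segment. Put $\Delta_t=(\hat\cZ_th)x_t+B[h]e_t$, so that $p_t=(s-m_t)\Delta_t$. By Lemma~\ref{lem:state},
\[
\Psi\triangleq\E\sum\norm{\Delta_t}^2\le C(T\zeta^2+\norm h^2\Phi).
\]
Bayes' rule gives $m_t=\tanh\sum_{j<t}\Delta_j^\top W^{-1}(s\Delta_j+w_{j+1})$. Since $\tanh$ is bounded and Lipschitz,
\[
|m_{t+1}-m_t|\le\min\big\{2,\ C\norm{\Delta_t}(1+\norm{w_{t+1}})\big\}.
\]
Orthogonality of martingale increments yields $\E m_t^2\le C\Psi$.

We now bound the terms of \eqref{eq:decomp}. The term linear in $p_t$ has mean zero, and $\norm{p_t}^2_{\hat P_t}\ge-C\norm{\Delta_t}^2$. The function $m\mapsto J_{\bar\theta+mh}+bm^2$ is concave, so $\E[\hat J_t-J_\theta]\ge b\,\E[1-m_t^2]$. Lemma~\ref{lem:riccati} gives $\norm{\hat P_{t+1}-\hat P_t}\le C\zeta|m_{t+1}-m_t|$, and therefore
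\[
\big|\norm{x_{t+1}}^2_{\hat P_{t+1}-\hat P_t}\big|\le C\zeta\chi_t+C\zeta\omega_t^{3/2}\norm{\Delta_t}\le C\zeta\chi_t+C\zeta^2\omega_t^3+\norm{\Delta_t}^2 .
\]
For small $r_0$ and $c_1\le1$, we obtain
\[
\cB\ge2s_0\Phi+bT\big(1-C_4T\zeta^2-C_4\norm h^2\Phi\big)_+-C
\]
with a fixed constant $C_4$. Take $c_1\le1/(4C_4)$. If $C_4\norm h^2\Phi\ge1/4$, the first term is at least $c\norm h^{-2}$. Otherwise the second is at least $bT/2$. Decreasing $c_1$ gives the claim.
\end{proof}

\subsection{From regret to parameter estimation}
\begin{proposition}\label{prop:log}
Let $h_1,\dots,h_k$ be orthonormal for $\cI$ and orthogonal for $\cG$, with $\gamma_i=\cG(h_i,h_i)>0$. For each $0<\underline c<\sum_i\gamma_i$ there is $C$ such that
\[
\cR_T(r)\ge\underline c\log(Tr^2)-C
\]
for all large $T$ and all $r\in[T^{-1/2},1/\log T]$.
\end{proposition}

\begin{proof}
Fix a small $\eta>0$. Let $\theta=\theta_0+\sum_iz_ih_i$, where the $z_i$ are independent with density $\tau^{-1}\cos^2(\pi z/(2\tau))$ on $[-\tau,\tau]$. Here $\tau=cr$ is small enough that $\theta\in\Theta(r)$. This density has Fisher information $\pi^2/\tau^2$. Let $\hat z_{i,t}$ be the posterior mean of $z_i$.

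The expansion \eqref{eq:expand} holds for any strategies, and its cross term now has mean zero. The martingale property gives $\E\sum\norm{d_t}^2\le r^2$. Splitting according to whether $\omega_t\le C\log T$, we get $\E\sum\omega_t^2\norm{d_t}^2\le Cr^2\log^2T+C\le C$. Apply Lemma~\ref{lem:average} with small $\alpha$ to
$H(h)=DK_0[h]^\top S_0DK_0[h]-Cr\norm h^2I$.
Since $\cG$ is positive definite on the span of the $h_i$, for large $T$ we obtain
\begin{equation}\label{eq:bayes}
\cB+C\ge s_0\Phi+(1-\eta)\sum_{t<T}\sum_{i\le k}\gamma_i\,\E(z_i-\hat z_{i,t})^2 .
\end{equation}
If $s_0\Phi\ge\underline c\log T$, we are done. Otherwise $\Phi\le Cr^{-2}$.

The van Trees inequality \cite{gill} bounds the mean squared error of any estimator from below by the reciprocal of the sum of the prior information and the averaged Fisher information. We apply it to $z_i$, taking as data the history and the other coordinates. The likelihood is smooth in $z_i$ and its score is a square-integrable martingale. The averaged information at time $t$ is
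$\E\sum_{j<t}\norm{A[h_i]x_j+B[h_i]a_j}^2_{W^{-1}}$.
By Lemma~\ref{lem:state}, the vector in this norm equals $(\cZ_0h_i)y_j+O(r\sqrt{\omega_j}+\sqrt{\chi_j})$. The information is therefore at most $(1+\eta)t+C(r^2t+1+\Phi)$. For large $T$,
\[
\E(z_i-\hat z_{i,t})^2\ge\frac1{(1+2\eta)t+Cr^{-2}} .
\]
Sum over $t$, substitute in \eqref{eq:bayes}, and take $\eta$ small.
\end{proof}

\subsection{Proofs of the main theorems}\label{sec:completion}
\begin{proof}[Proof of Theorem~\ref{thm:phase}]
Let $r=\varepsilon T^{-1/4}$. The upper bound in part 1 is Theorem~\ref{thm:fixed}(1). For the other two, use Propositions~\ref{prop:secant} and~\ref{prop:master} with $\hat\theta_0=\theta_0$. Under VC, the choice $\kappa=c_0/r$ gives $C(r^{-1}\log T+Tr^3)$. Under strict VC, a constant $\kappa$ gives $C(\log T+Tr^4)$.

For the lower bounds, let $\tau=c_2T^{-1/4}$ with $c_2>0$ small. If VC fails at a unit vector $\nu\in\cN$, take $\bar\theta=\theta_0$ and $h=\tau\nu$. On the segment, $\norm{\cZ_{\theta'}h}\le C\tau^2$ and $D^2J_{\theta'}[h,h]\le-c\tau^2$. Proposition~\ref{prop:twopoint} gives $c\sqrt T$.

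In part 2, normalize $\norm\nu=1$ and let $L$ bound the third derivative of $J$. Choose $\mu$ with $\cH(\nu,\mu)=-L-2$, and take $h=\tau\nu+\tau^2\mu$. On the segment, $\norm{\cZ_{\theta'}h}\le C\tau^2$ and
\[
D^2J_{\theta'}[h,h]\le-2(L+2)\tau^3+L\tau^3+O(\tau^4)\le-2\tau^3 .
\]
Proposition~\ref{prop:twopoint} gives $cT^{1/4}$.

In part 3, a vector with $\cG(h,h)>0$ lies outside $\cN$, by VC and Lemma~\ref{lem:riccati}. After normalization, Proposition~\ref{prop:log} applies with $k=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}, parts 2 and 3]
Part 2 is Proposition~\ref{prop:master} with $N=0$. For part 3 and $s>0$, put
\[
\phi(s)=\max\big\{-D^2J_\theta[h,h]:\ \theta\in\Theta(r'),\ \norm{\cZ_\theta h}^2+s\norm h^2\le1\big\}.
\]
This function is nonincreasing. It is unbounded as $s\downarrow0$, since a bound would serve as $\kappa$. It is also semialgebraic, because $P_\theta$ is (Appendix~\ref{app:riccati}). A semialgebraic function that is unbounded at $0^+$ is asymptotic to a multiple of a negative rational power \cite{bcr}. Hence $\phi(s)\ge s^{-q}$ for some $q>0$ and all small $s$.

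Let $(\bar\theta,h)$ attain the maximum, so that $\norm h\le s^{-1/2}$. For small $s$, the segment with endpoints $\bar\theta\pm s^2h$ lies in $\Theta(r)$. On it, $\norm{\cZ_{\theta'}h}\le1+Cs\le2$ and $D^2J_{\theta'}[h,h]\le-\phi(s)+Cs^{1/2}\le-\phi(s)/2$. Choose $s$ by $4Ts^4=c_1$. Proposition~\ref{prop:twopoint}, applied to $s^2h$, gives $\cR_T(r)\ge c\min\{s^{-q},s^{-3}\}-C$, which grows as a power of $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
The upper bound follows from \eqref{eq:sharp}. The lower bound is trivial if $c_\star=0$. Otherwise apply Proposition~\ref{prop:log}, with radius $1/\log T$, to the basis vectors with $\gamma_i>0$. Monotonicity in the radius gives $\liminf_T\cR_T(r)/\log T\ge c_\star$ for every fixed $r$.
\end{proof}

In effect, the opponent discloses the directions with $\gamma_i\le0$ and conceals the others. The same rule of signs solves the static Gaussian persuasion problem of \cite{tamura}.

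\section{Illustrations}\label{sec:examples}
\subsection{Four rates in one scalar game}
Take $W=1$, $A_0=1/2$, $B_0=[1\ \ 1]$, $Q=7/10$ and $R=\diag(3,-2)$. Then
\[
P_0=1,\qquad S_0=\begin{bmatrix}4&1\\1&-1\end{bmatrix},\qquad K_0=\begin{bmatrix}1/5\\-3/10\end{bmatrix},\qquad F_0=\frac35 .
\]
For a perturbation $h=(h_a,h_u,h_v)$ of $(A,B^u,B^v)$, let $Z=h_a-h_u/5+3h_v/10$. By \eqref{eq:DK} and \eqref{eq:DP}, the vector $S_0DK_0[h]$ is $(E_1,E_2)=\frac35(h_u,h_v)+\frac{17}8(Z,Z)$. Thus
\[
\cI(h,h)=\Sigma_0Z^2,\qquad\cG(h,h)=\tfrac15\Sigma_0\big[(E_1+E_2)^2-5E_2^2\big].
\]
If only $A$ is unknown, then $\cG\prec0$. Regret is bounded on a fixed neighborhood, although $DK_0^u\ne0$. In the one-player problem a nonzero gain derivative forces at least logarithmic regret \cite{liu}.

Now let $A$ be unknown and $B=B_0+s[\beta\ \ 1]$, with $s$ unknown and $\beta$ known. The invisible subspace is a line, and CI fails for every $\beta$.
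\begin{enumerate}
\item If $(1+\beta)^2<5$, Theorem~\ref{thm:constant} applies. Maximizing $\cG$ over the invisible coordinate gives
\[
c_\star=\frac{289}{64}\cdot\frac{(1-\beta)^2}{5-(1+\beta)^2}.
\]
\item If $(1+\beta)^2=5$, a nonzero invisible $\nu$ has $\cG(\nu,\nu)=0$. Its pairing under $\cG$ with $(1,0,0)$ is a nonzero multiple of $2\beta-3\neq0$. Hence $cT^{1/4}\le\Reg_T\le CT^{1/4}\log T$.
\item If $(1+\beta)^2>5$, VC fails and regret has order $\sqrt T$.
\end{enumerate}

\subsection{Symmetric games}
Let the state have two blocks of equal size, let $n_u=n_v$, and let $\Pi$ exchange the two blocks of a state or an action. Suppose that conjugation by $\Pi$ fixes $A_\theta,B_\theta,W$ and negates $Q,R$. Uniqueness of the stabilizing solution gives $P_\theta=-\Pi P_\theta\Pi$, so $J_\theta=0$. By Corollary~\ref{cor:cases}, regret is $O(\log T)$ near any such game that satisfies Assumption~\ref{ass:game}. All entries of the system matrices may be unknown, subject to the symmetry. This is a dynamic counterpart of learning by imitation in symmetric matrix games \cite{feldman}.

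\section{Conclusion}\label{sec:conclusion}
Controller identifiability is the one-player case of a convexity property of the value. For affine zero-sum games with Gaussian noise, near a regular nominal model, this property marks the exact boundary of the square-root phase at radius $T^{-1/4}$. Logarithmic regret does not require the equilibrium to be identifiable.

Several questions remain open. When VC holds but is not strict, and the extra hypothesis of Theorem~\ref{thm:phase}(2) fails, we do not determine the rate in general. On fixed neighborhoods we do not close the gap between \eqref{eq:secant} and its infinitesimal form. The two bounds in the $T^{1/4}$ phase differ by a logarithm, and all our upper bounds require a small neighborhood of a known model.

\appendix
\section{Riccati Equations and Value Convexity}\label{app:riccati}
The sign conditions in Assumption~\ref{ass:game} make $S_0$ invertible, with $(S_0^{-1})^{uu}\succ0$, by Schur complements. The formula for the gain is equivalent to
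\begin{equation}\label{eq:stationary}
RK_\theta=B_\theta^\top P_\theta F_\theta .
\end{equation}
The derivative of the Riccati residual in $P$ is $X\mapsto X-F_0^\top XF_0$, which is invertible. The implicit function theorem gives a smooth local solution. By \eqref{eq:stationary}, any solution satisfies $P=Q+A^\top PF$, and two solutions satisfy $P-P'=F^\top(P-P')F'$. The stabilizing solution is therefore unique. Its graph is defined by semialgebraic conditions, so $P_\theta$ and its derivatives are semialgebraic.

\begin{proof}[Proof of Lemma~\ref{lem:riccati}]
The first derivatives are computed as in \cite{liu}, where definiteness of $R$ plays no role in the calculation. Put $Z=\cZ_\theta h$, so that $DF_\theta[h]=Z-B_\theta DK_\theta[h]$. Differentiating \eqref{eq:stationary} gives \eqref{eq:DK}. Differentiating \eqref{eq:riccati} and using \eqref{eq:stationary} gives
\begin{equation}\label{eq:DP}
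DP_\theta[h]=F_\theta^\top DP_\theta[h]F_\theta+Z^\top P_\theta F_\theta+F_\theta^\top P_\theta Z .
\end{equation}
Stability of $F_\theta$ yields the stated bound.

Now take $\theta,\theta'\in\Theta(r)$, and put $\delta=\theta-\theta'$ and $Z=\cZ_{\theta'}\delta$. On plant $\theta$, the gain $K_{\theta'}$ has closed-loop matrix $\bar F=F_{\theta'}+Z$. Let $\bar\Sigma$ be its stationary covariance, and define
\[
\bar P=Q+K_{\theta'}^\top RK_{\theta'}+\bar F^\top\bar P\bar F,\qquad\bar J=\tr(\bar PW).
\]
The matrix $\bar P$ is a smooth function of $Z$. At $Z=0$ it equals $P_{\theta'}$, and its derivative solves \eqref{eq:DP} at $\theta'$. Hence
\begin{equation}\label{eq:tangent}
\bar J=J_{\theta'}+DJ_{\theta'}[\delta]+O(\norm Z^2).
\end{equation}
Averaging \eqref{eq:bellman} over the stationary law gives
\begin{equation}\label{eq:gap}
\bar J-J_\theta=\tr\big[(K_\theta-K_{\theta'})^\top S_\theta(K_\theta-K_{\theta'})\bar\Sigma\big].
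\end{equation}
Take $\theta'=\theta_0$ and compare second-order terms. The form $\cH+2\cG$ is then bounded in absolute value at $(h,h)$ by $C\norm{\cZ_0h}^2$. Along any line $h+s\nu$ with $\nu\in\cN$, it is a bounded polynomial in $s$, and so is constant. This proves the last claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:secant}]
Keep the preceding notation. For parts 1 and 3 it suffices, by \eqref{eq:tangent}, to bound $\bar J-J_\theta$ from above. Throughout we use $\norm{\cZ_0\delta}\le\norm Z+Cr\norm\delta$.

(1) For $a=-K_{\theta'}x+e$, direct expansion gives
\[
c(x,a)+\norm{A_\theta x+B_\theta a}^2_{\bar P}-\norm x^2_{\bar P}=2e^\top\bar Ex+\norm e^2_{\bar S},
\]
where $\bar E=B_\theta^\top\bar P\bar F-RK_{\theta'}$ and $\bar S=R+B_\theta^\top\bar PB_\theta$. By \eqref{eq:stationary} at $\theta'$, we have $\norm{\bar E^u}\le C(\norm Z+\norm{B^u[\delta]})$. Also $\bar S^{uu}\succeq s_0I$ for small $r$. So the right side is at least $-C\norm{\bar E^u}^2\norm x^2$ whenever $e$ has zero $v$-block.

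Apply this to the stabilizing feedback $u=-K^u_\theta x$, $v=-K^v_{\theta'}x$ on plant $\theta$. Its average cost is at least $\bar J-C\norm{\bar E^u}^2$. By \eqref{eq:bellman}, that cost is at most $J_\theta$. This proves part 1.

(2) Decompose $\delta$ along $\cN$ and $\cN^\perp$. The second component has norm at most $C\norm{\cZ_0\delta}$, so VC gives $\cH(\delta,\delta)\ge-C\norm\delta\norm{\cZ_0\delta}$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
J_\theta-J_{\theta'}-DJ_{\theta'}[\delta]\ge\tfrac12\cH(\delta,\delta)-Cr\norm\delta^2 .
\end{equation}
The right side is at least $-C\norm\delta\norm Z-Cr\norm\delta^2$, and Young's inequality finishes the proof.

(3) Pass to the quotient by $\cN\cap\ker DK_0$. Strict VC makes $-\cG$ positive definite on the image of $\cN$. By Finsler's lemma,
\[
\cG(\delta,\delta)\le C\norm{\cZ_0\delta}^2-c\norm{DK_0[\delta]}^2 .
\]
Since $K_\theta-K_{\theta'}=DK_0[\delta]+O(r\norm\delta)$, equation \eqref{eq:gap} gives
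\begin{align*}
\bar J-J_\theta&\le\cG(\delta,\delta)+Cr\norm\delta\norm{DK_0[\delta]}+Cr^2\norm\delta^2\\
&\le C\norm Z^2+Cr^2\norm\delta^2 .
\end{align*}

(4) Finsler's lemma gives $\cH(\delta,\delta)\ge c\norm\delta^2-C\norm{\cZ_0\delta}^2$. Substitute in \eqref{eq:taylor} and take $r$ small.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cases}]
Part 1 follows from Theorem~\ref{thm:fixed}(2), using Proposition~\ref{prop:secant}(1) when $B^u$ is known.

For part 2, put $Z=\cZ_0h$, $E=S_0DK_0[h]$ and $\tilde E=E^v-S_0^{vu}(S_0^{uu})^{-1}E^u$. By \eqref{eq:DK} and \eqref{eq:DP}, both $E^u$ and $\tilde E-B^v[h]^\top P_0F_0$ depend only on $Z$. So $(Z,\tilde E)$ are linear coordinates for $h$. Block inversion gives
\[
\cG(h,h)=\tr\big[(E^u)^\top(S_0^{uu})^{-1}E^u\Sigma_0\big]+\tr\big[\tilde E^\top\tilde S^{-1}\tilde E\Sigma_0\big],
\]
where $\tilde S=S_0^{vv}-S_0^{vu}(S_0^{uu})^{-1}S_0^{uv}\prec0$. Hence $\cG$ is negative definite on $\cN=\{Z=0\}$. The one-player problem in the statement has the same $P_0$, $F_0$ and $S_0^{uu}$. By \eqref{eq:DK}, its form $\cG$ is the first term above, and its form $\cI$ is the same function of $Z$. The two pencils therefore have the same roots.

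For part 3, choose $\nu\in\cN$ with $B^v[\nu]=0$ and $B^u[\nu]^\top P_0F_0\ne0$. Since $(S_0^{-1})^{uu}\succ0$, equation \eqref{eq:DK} gives $\cG(\nu,\nu)>0$, so VC fails. Apply Theorems~\ref{thm:phase}(1) and~\ref{thm:fixed}(1).
\end{proof}

\section{State Bounds and Averaging}\label{app:state}
\begin{proof}[Proof of Lemma~\ref{lem:state}]
Put $G_t=A_\theta-B_\theta\hat K_t=F_0+O(r)$. For small $r_0$, these matrices and $F_0$ contract a common norm by a factor $\rho_0<1$. Take $\rho\in(\rho_0,1)$. We have
\begin{align*}
x_{t+1}&=G_tx_t+B_\theta e_t+w_{t+1},\\
x_{t+1}-y_{t+1}&=G_t(x_t-y_t)+(G_t-F_0)y_t+B_\theta e_t .
\end{align*}
Iterate these recursions, use $(j+1)\rho_0^j\le C\rho^j$, and apply Cauchy--Schwarz. This gives the two pathwise bounds. The bound on $\E\sum\chi_t$ is a geometric sum. The exponential moment follows from Jensen's inequality and Gaussianity.

Since $x_{t+1}=\hat F_tx_t+\hat B_te_t+p_t+w_{t+1}$, identity \eqref{eq:bellman} at $\hat\theta_t$ shows that the expression in braces in \eqref{eq:decomp} equals
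\[
\E\big[c(x_t,a_t)+\norm{x_{t+1}}^2_{\hat P_t}-\norm{x_t}^2_{\hat P_t}\mid\cF_t\big]-J_\theta .
\]
Adding the last sum in \eqref{eq:decomp} makes the quadratic terms telescope. The result differs from \eqref{eq:regret} by at most $Cr(\norm{x_0}^2+\E\norm{x_T}^2)\le Cr(1+\norm{x_0}^2+\Phi)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
We use the Poisson equation method of stochastic approximation \cite{benveniste}. Replace $H$ by its symmetric part, and let $Y(h)=H(h)+F_0^\top Y(h)F_0$. Then $Y$ is quadratic in $h$, and $\tr[Y(h)W]=\tr[H(h)\Sigma_0]$. The conditional mean of $x_{t+1}$ is $F_0x_t+O(r\norm{x_t}+\norm{e_t})$, and $\norm{\delta_t}\le2r$. Hence
\begin{multline*}
x_t^\top H(\delta_t)x_t-\tr[H(\delta_t)\Sigma_0]=\norm{x_t}^2_{Y(\delta_t)}-\E\big[\norm{x_{t+1}}^2_{Y(\delta_t)}\mid\cF_t\big]\\
+O(r)\big(\norm{\delta_t}^2\norm{x_t}^2+\norm{e_t}^2\big).
\end{multline*}
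For any $\beta\in(0,1]$, replacing $Y(\delta_t)$ by $Y(\delta_{t+1})$ inside the conditional expectation changes the integrand by at most
\[
C(\omega_t+\chi_t)\big(\norm{\delta_t}\norm{d_t}+\norm{d_t}^2\big)\le Cr^2\chi_t+\beta\norm{\delta_t}^2+C\beta^{-1}\omega_t^2\norm{d_t}^2 .
\]
The sum then telescopes, with boundary terms at most $Cr^2(1+\Phi)$. Put $X=\E\sum\norm{\delta_t}^2\norm{x_t}^2<\infty$. The left side in the lemma is at most
\[
Cr(1+\Phi+X)+\beta\,\E\sum\norm{\delta_t}^2+C\beta^{-1}\E\sum\omega_t^2\norm{d_t}^2 .
\]
Apply this first to $H(h)=\norm h^2I$ with $\beta=1$, and absorb $CrX$. This gives
\[
X\le C\Big(1+\Phi+\E\sum\norm{\delta_t}^2+\E\sum\omega_t^2\norm{d_t}^2\Big).
\]
Substitute this bound, set $\beta=\alpha/2$, and take $r_1$ small.
\end{proof}

\end{document}
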